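# Coin Weighing at the Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy coin weighing problem one has to find the counterfeit coins among $n$ coins with a spring scale, although an adversary corrupts some of the answers. For counterfeit coins of equal weight, $O(n/\log n)$ non-adaptive weighings are known to tolerate any fixed fraction of errors below $1/4$, and no fixed fraction above $1/4$ can be tolerated. We determine what happens as the fraction approaches $1/4$.

We show that the non-adaptive query complexity at error fraction $1/4-\delta$ is
$$\Theta\left(\frac{n}{\log n}+\min\{n,\delta^{-3/2}\}\right),$$
uniformly for $0\le\delta\le 1/4$. For $10n/\log n\le k\le n/3$, the best choice of $k$ weighings corrects $k/4-\Theta(k^{1/3})$ errors. If in addition $k=o(n)$ and $k$ has the form $8^s-4^s$, it corrects $k/4-(1/4+o(1))k^{1/3}$ errors. Uniformly random weighings correct only $k/4-\Omega(\sqrt{k\log n})$.

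We then consider at most $m$ counterfeit coins with arbitrary real weights. The optimum is $k/4-\Theta(k^{1/3})$ when $m\le k/10$ and $3k\le n\le k^{4/3}/\log^{17}k$. For fixed $D$, it is $k/4-\Theta(\sqrt k)$ when $m\le k/(12D)$ and $k^{3/2}\le n\le k^D$.

All bounds concern the number of weighings. The constructions are probabilistic, and we do not give polynomial time decoders.

## 1 Introduction

A non-adaptive coin weighing algorithm with $k$ queries is a matrix $M\in\{0,1\}^{k\times n}$, called a *search matrix*. The answers for a hidden vector $v$ are the entries of $Mv$. An adversary may replace some answers by arbitrary numbers (*errors*) and withhold others (*erasures*). The task is to recover $v$ exactly.

We use the notation of Bshouty and Mazzawi [3]. In the problem $\mathrm{coin}_B(n)$ the hidden vector lies in $\{0,1\}^n$. In the problem $\mathrm{coin}_{\mathbb R}(n,m)$ it lies in $\mathbb R^n$ and has at most $m\ge1$ non-zero entries.

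The *distance* $d$ of a search matrix is the least Hamming distance between the answers for two distinct hidden vectors. The matrix tolerates $e_1$ errors together with $e_2$ erasures exactly when $2e_1+e_2<d$. We call $k-2d$ its *defect*. Let $\Delta_B(n,k)$ and $\Delta_{\mathbb R}(n,m,k)$ be the least defects of $k$-row matrices for the two problems. A matrix of defect $\Delta$ corrects $(k-\Delta)/4-O(1)$ errors and no more.

Without noise, $\mathrm{coin}_B(n)$ has non-adaptive query complexity $(2+o(1))n/\log n$, by work of Erdős and Rényi [7], Lindström [11], and Cantor and Mills [4]. Bshouty and Mazzawi [3] corrected $\Omega(n^{1-\epsilon})$ errors in polynomial time with $O(n/(\epsilon\log n))$ queries. Bshouty [2] identified $1/4$ as the threshold for the error fraction, and showed that $O(n/\log n)$ queries suffice for each fixed fraction $\tau<1/4$. For such $\tau$, Erdoğan, Maringer and Polyanskii [5] place the query complexity between
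$$\frac{(2-o(1))\,n}{(1-2\tau)\log n}\qquad\text{and}\qquad\frac{(2\log 3+o(1))\,n}{(1-2\tau)\log n}.$$
They also bound the number of correctable errors by $\frac k4\cdot\frac n{n-1}$.

These results leave the defect anywhere between $O(1)$ and $o(k)$. The upper bound in [5] uses a uniformly random matrix. The lightest column of such a matrix already forces defect $\Omega(\sqrt{k\log n})$, which corresponds to a cost of $\delta^{-2}\log n$ queries at error fraction $1/4-\delta$. We show that the correct cost is $\delta^{-3/2}$.

Let $Q(n,\delta)$ be the least $k$ for which a $k$-row search matrix for $\mathrm{coin}_B(n)$ corrects $\lfloor(1/4-\delta)k\rfloor$ errors. We read $0^{-3/2}$ as $\infty$.

**Theorem 1.** *For all sufficiently large $n$ and all $0\le\delta\le1/4$,*
$$Q(n,\delta)=\Theta\left(\frac n{\log n}+\min\{n,\delta^{-3/2}\}\right),$$
*where the implied constants are absolute.*

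So the noiseless order $n/\log n$ can be kept exactly as long as $\delta=\Omega((\log n/n)^{2/3})$. A full quarter of incorrect answers costs $\Theta(n)$ queries.

For $\mathrm{coin}_{\mathbb R}(n,m)$, it is shown in [3] that there are search matrices with $O(m\log n/\log m)$ rows that tolerate 11 percent of incorrect answers. This is $O(m)$ rows when $n$ is polynomial in $m$. Our main technical result treats both problems. In its range, it determines the defect up to a factor $2+o(1)$ for all $k$, and asymptotically for infinitely many $k$.

**Theorem 2.** *Let $k\to\infty$ and $n\ge3k$. Let $\Delta$ be either*

* *$\Delta_B(n,k)$, where $k\ge 10n/\log n$, or*
* *$\Delta_{\mathbb R}(n,m,k)$, where $m\le k/10$ and $n\le k^{4/3}/\log^{17}k$.*

*Then*
$$\left(1-\frac{2k}{n}-o(1)\right)^{2/3}k^{1/3}\le\Delta\le(2+o(1))\,k^{1/3}.$$
*If $k=8^s-4^s$ for an integer $s$, the upper bound improves to $(1+o(1))k^{1/3}$.*

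For larger $n$ the exponent changes.

**Theorem 3.** *Fix $D\ge3/2$ and let $k\to\infty$. If $k^{3/2}\le n\le k^D$ and $m\le k/(12D)$, then $\Delta_{\mathbb R}(n,m,k)=\Theta(\sqrt k)$, with constants depending on $D$.*

The lower bounds come from coding theory. Finding a single counterfeit coin already requires the columns of $M$, together with the zero vector, to form a binary code of distance $d$. Balla [1], settling a conjecture of Tietäväinen, showed that codes of length $k$ and superlinear size have defect $\Omega(k^{1/3})$. Codes of Sidel'nikov [14] show that this exponent is right for codes.

Our contribution is the matching constructions, in which about the same defect suffices to separate all $2^n$ hidden vectors. A good code need not have this property. In a linear code, for example, four words that add up to zero modulo 2 can give two hidden vectors whose answers differ in only a quarter of the rows.

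We begin with a concatenated code that has the parameters of Sidel'nikov's, and change it in three ways.

1. We permute the inner code at random in each block.
2. We flip each entry with probability slightly below $k^{-1/3}$. This barely affects pairs of columns, but it prevents cancellation among many columns.
3. We pass to a random subcode. This is needed because the original code has dependencies among about $k^{1/3}$ columns, which are too few for the flips to have an effect. We show that all such dependencies contain a member of a small family of large sets, and a random subcode avoids that family.

### 1.1 Applications

The columns of a search matrix form a signature code for the noisy multiple access adder channel [3, 5]. For $n$ users, any of whom may be active, Theorem 2 gives codes of length $k=\lceil10n/\log n\rceil$ that correct $k/4-O(k^{1/3})$ errors of arbitrary magnitude.

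In their ranges of $n$ and $m$, Theorems 2 and 3 also give codes for at most $m$ active users whose signals arrive with unknown non-zero real gains. In each case the order of the second term cannot be improved, even if at most one user is active.

## 2 Preliminaries

Logarithms are to base 2, and $wt(z)$ is the number of non-zero entries of $z$. A *sign matrix* has entries $\pm1$. A vector is *balanced* if its entries sum to zero. It is *almost constant* if all but at most two of its entries are equal.

We use Hadamard matrices whose first row consists of ones. They exist for every order that is a power of two. They also exist for order $p+1$ whenever $p\equiv3\pmod 4$ is prime [13]. After the first row is deleted, every row is balanced and distinct columns have inner product $-1$.

A sign matrix $C$ with columns $c_0,\dots,c_n$ defines the search matrix $M[t,j]=(1-c_0(t)c_j(t))/2$. For $v\in\mathbb R^n$, the vector $z=(-\sum_jv_j,v_1,\dots,v_n)$ is balanced and $(Mv)(t)=-c_0(t)(Cz)(t)/2$. Hence
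$$wt(Mv)=wt(Cz).\tag{1}$$

We use the inequalities of Chernoff, Hoeffding and Bernstein. We also use Erdős's form of the Littlewood–Offord inequality.

**Lemma 4.** [6] *A sum of $w$ non-zero real numbers with independent uniform signs takes any given value with probability at most $\binom w{\lfloor w/2\rfloor}2^{-w}$. This is at most $1/\sqrt w$, and at most $3/8$ if $w\ge3$.*

**Lemma 5.** *Let $b_1,\dots,b_w$ be non-zero reals. Let $\eta_1,\dots,\eta_w$ be independent signs, each equal to $-1$ with probability $\rho\in(0,1/2]$. Then $\Pr[\sum_j b_j\eta_j=0]\le2/\sqrt{\rho w}$.*

*Proof.* Generate the signs by marking each index with probability $2\rho$. Marked indices get uniform signs and the others get $+1$. Fewer than $\rho w$ indices are marked with probability at most $e^{-\rho w/4}\le1/\sqrt{\rho w}$. Otherwise apply Lemma 4 to the marked indices. □

**Lemma 6.** *Let $h$ be even, let $b\in\mathbb R^h$ not be almost constant, and let $\xi$ be a uniformly random balanced sign vector. Then $\Pr[\langle b,\xi\rangle=0]\le3/8+o(1)$ as $h\to\infty$, uniformly in $b$.*

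*Proof.* Any bounded number of entries of $\xi$ are within total variation distance $o(1)$ of independent uniform signs.

Suppose there are 100 disjoint pairs of indices such that $b$ takes two different values on each pair. With probability at least $0.99-o(1)$, at least 16 of these pairs receive opposite signs. Condition on which pairs do so, and on all signs outside them. The orientations of these pairs are then independent and uniform. By Lemma 4, the probability of zero is at most $1/4+0.01+o(1)$.

Otherwise, all but at most 198 entries of $b$ have a common value. Subtracting this value from every entry does not change $\langle b,\xi\rangle$. It leaves between 3 and 198 non-zero entries, and Lemma 4 gives the bound. □

## 3 Lower Bounds

In this section we bound the defect from below. The order of magnitude in part (a) is due to Balla [1], and we include a proof because we need the leading constant. Part (b) is a version of the classical linear programming bound for codes near the Plotkin range (see [12, Chapter 17]).

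**Lemma 7.** *Let $\Delta$ be the defect of a $k\times n$ search matrix for either problem.*

*(a) If $n\ge3k$, then $\Delta\ge(1-2k/n-o(1))^{2/3}k^{1/3}$ as $k\to\infty$.*

*(b) If $n\ge4k$, then $\Delta\ge\min\{\sqrt k/2,\ n/(16k)\}$.*

*Proof.* The zero vector and the $n$ columns have pairwise Hamming distance at least $d$. Replace their entries $0,1$ by $\pm1/\sqrt k$. This gives $N=n+1$ unit vectors $u_i\in\mathbb R^k$ with
$$g_{ij}=\langle u_i,u_j\rangle\le\alpha:=\max\{0,\Delta/k\}\qquad(i\ne j).$$
Let $S_\ell$ be $N^{-2}$ times the sum of $|g_{ij}|^\ell$ over the negative entries of the Gram matrix.

We have $\sum g_{ij}=\|\sum u_i\|^2\ge0$ and $\sum g_{ij}^3=\|\sum u_i^{\otimes3}\|^2\ge0$. The Gram matrix has trace $N$ and rank at most $k$, so $\sum g_{ij}^2\ge N^2/k$. Therefore
$$S_1\le\alpha+\frac1N,\qquad S_2\ge\frac1k-\frac1N-\alpha^2,\qquad S_3\le\alpha^3+\frac1N.\tag{2}$$

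(a) Fix $i$. With sums over the $j$ for which $g_{ij}<0$, put
$$a=\sum|g_{ij}|,\qquad b=\sum g_{ij}^2,\qquad x=\sum|g_{ij}|u_j.$$
Then $b=-\langle x,u_i\rangle$, so $b^2\le\|x\|^2\le b+\alpha a^2$. If $b\ge1$, this gives $(b-1)^2\le\alpha a^2$. So in all cases $b\le1+\sqrt\alpha\,a$.

Summing over $i$ gives $S_2\le1/N+\sqrt\alpha S_1$. By (2),
$$\frac1k\le\alpha^{3/2}+\alpha^2+\frac{2+\sqrt\alpha}N.$$
If $\alpha\ge k^{-2/3}$ we are done. Otherwise $\alpha^2$ and $\sqrt\alpha/N$ are $o(1/k)$, and the claim follows.

(b) We may assume $\alpha\le1/(2\sqrt k)$. By (2) and the Cauchy–Schwarz inequality,
$$\frac1{4k^2}\le S_2^2\le S_1S_3\le\alpha^4+\frac{2\alpha}N+\frac1{N^2}\le\frac1{8k^2}+\frac{2\alpha}N.$$
Thus $\alpha k\ge N/(16k)$. □

## 4 Non-constructive Algorithms

In this section we prove Theorems 2 and 3. We first turn a $q$-ary code with a suitable property into a search matrix. We then find codes with that property.

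### 4.1 From Codes to Search Matrices

Let $X$ be a set of $L$ positions, and let $U$ be a set of words $f:X\to\mathbb F_q$. For $z\in\mathbb R^U$ and $x\in X$, the *profile* of $z$ at $x$ is the vector $z_x\in\mathbb R^{\mathbb F_q}$ given by
$$z_x(a)=\sum_{f\in U:\,f(x)=a}z_f.$$
We call $U$ *$w_0$-spread* if, for every $z\in\mathbb R^U$ with $3\le wt(z)\le w_0$, the profile $z_x$ is almost constant for at most $L/20$ positions $x$. Subsets of a $w_0$-spread set are $w_0$-spread.

**Lemma 8.** *Fix $D\ge4/3$, let $k\to\infty$, and let $n\le k^D$. Suppose we are given the following.*

* *A $w_0$-spread set $U\subseteq\mathbb F_q^X$ of $n+1$ words, any two of which agree in at most $A$ of the $L$ positions.*
* *A Hadamard matrix $H$ of order $h\ge q$, where $h\to\infty$.*
* *An $r\times(n+1)$ sign matrix $F$ whose distinct columns have inner product at most $J_F$, where $k=L(h-1)+r$ and $r=o(k)$.*
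* *A number $\rho$ with $k^{-1/3}/\log^2k\le\rho\le1/2$.*

*Assume that $\rho w_0\to\infty$ and $w_0\log k=o(L)$. Then there is a $k\times n$ search matrix whose defect for $\mathrm{coin}_{\mathbb R}(n,m)$, for all $m\le k/(12D-6)$, is at most*
$$J=\max\{0,\,hA-L+J_F\}+O\big(\sqrt{\rho k\log k}\big).$$
*If $D=4/3$ and $10n/\log n\le k\le n$, the same bound holds for $\mathrm{coin}_B(n)$.*

*Proof.* For each $x\in X$ choose an independent uniformly random injection $\pi_x$ from $\mathbb F_q$ to the columns of $H$. The *block* of $x$ has $h-1$ rows and columns indexed by $U$. Its entries are $H[t,\pi_x(f(x))]$ for $2\le t\le h$ and $f\in U$.

Stack the $L$ blocks and $F$ to form a sign matrix $C^0$. Obtain $C$ by negating each entry of $C^0$ independently with probability $\rho$. We show that the search matrix defined by $C$ works with probability $1-o(1)$.

Put $\beta=1/(6D-3)\le1/5$. A difference of two hidden vectors has weight at most $2m\le\beta k$. By (1), for the real problem it suffices to prove:

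$(*)$ For every non-zero balanced $z\in\mathbb R^U$ with $wt(z)\le\beta k+1$, the vector $Cz$ has at most $(k+J)/2$ zeros.

*Weight two.* Distinct columns of $C^0$ have inner product at most $hA-L+J_F$. Given $C^0$, the corresponding inner product in $C$ is a sum of $k$ independent signs. Its mean is $(1-2\rho)^2$ times the original inner product, and its variance is at most $8\rho k$.

By Bernstein's inequality it exceeds its mean by $u$ with probability at most $\exp(-u^2/(16\rho k+4u/3))$. For $u$ a large enough constant multiple of $\sqrt{\rho k\log k}$, this is at most $k^{-3D}$. So with probability $1-o(1)$, all inner products of distinct columns are at most $J$. This is $(*)$ for weight two.

*Reduction to finitely many vectors.* Suppose that $(*)$ holds for weight two but fails in general, and let $Z$ be the zero set of a counterexample. Among the non-zero balanced $z$ for which $Cz$ vanishes on $Z$, take one of least weight $w$. Let $W$ be its support. Then $3\le w\le\beta k+1$.

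The solutions supported in $W$ form a line, since two independent solutions would have a combination of smaller weight. Hence some set $R\subseteq Z$ of $w-2$ rows, together with the balance condition, determines $z$ up to a scalar.

It therefore suffices to sum, over all such pairs $(W,R)$, the probability of the following event: the rows in $R$ determine in this way a vector $z$ with support $W$, and $Cz$ has at least $k/2$ zeros. Note that $z$ depends only on the rows in $R$.

*Weights $3\le w\le w_0$.* Condition on the last $r$ rows of $C$ and on all blocks that meet $R$. This fixes $z$ and involves at most $r+w_0h=o(k)$ rows.

Consider a row in the block of any other position $x$. Let $\eta\in\{\pm1\}^U$ be its vector of flips, and let $z\eta$ be the entrywise product. The corresponding entry of $Cz$ is distributed as $\langle(z\eta)_x,\xi\rangle$. Here the profile is padded with zeros to length $h$, and $\xi$ is a uniform balanced sign vector independent of $\eta$. By Lemma 6, this entry vanishes with probability at most
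$$\frac38+o(1)+\Pr_\eta\big[(z\eta)_x\text{ is almost constant}\big].$$
Every $z\eta$ has weight $w$. Since $U$ is $w_0$-spread, the last term sums to at most $L/20$ over $x\in X$.

The expected number of zeros in the unconditioned blocks is thus at most $(3/8+1/20+o(1))k$. For the total to reach $k/2$, this number must exceed its mean by at least $k/20\ge L(h-1)/20$. The blocks are independent and each has $h-1$ rows. By Hoeffding's inequality this happens with probability at most $e^{-L/200}$.

The number of pairs $(W,R)$ is $e^{O(w_0\log k)}=e^{o(L)}$. So these weights contribute $o(1)$.

*Weights $w>w_0$.* Fix $W$ and sets of rows $R\subseteq Z$ with $|Z|\ge k/2$. There are at most $3^k$ choices of $(R,Z)$. Condition on $C^0$ and on the flips in $R$. The other rows are independent, and Lemma 5 applies to each of them. Weight $w$ therefore contributes at most
$$\binom{n+1}w\,3^k\left(\frac2{\sqrt{\rho w}}\right)^{k/2-w}.\tag{3}$$

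If $w\le k/\log k$, the first two factors are $2^{O(k)}$. Since $\rho w_0\to\infty$, (3) is at most $2^{-k}$ for large $k$.

If $k/\log k<w\le\beta k+1$, then
$$\binom{n+1}w\le\left(\frac{e(n+1)}w\right)^w\le k^{(D-1+o(1))w}\qquad\text{and}\qquad\frac2{\sqrt{\rho w}}\le k^{-1/3+o(1)}.$$
So (3) is at most $k^{(\mu+o(1))k}$, where
$$\mu=(D-1)\beta-\frac13\left(\frac12-\beta\right)=-\frac\beta6<0.$$
The sum over $w$ is $o(1)$. This proves $(*)$.

*Binary vectors.* Here $\beta=1/5$ and $n\le(1/10+o(1))k\log k$. By (1) we need consider only $3^n$ balanced vectors $z$. Those of weight at most $k/5$ are covered by $(*)$. By Lemma 5, the probability that $Cz$ has at least $k/2$ zeros for one of the others is at most
$$3^n\,2^k\left(\frac2{\sqrt{\rho k/5}}\right)^{k/2}\le k^{\left(\frac{\log3}{10}-\frac16+o(1)\right)k}=o(1).\qquad\square$$

### 4.2 A Spread Code

Let $X=\mathbb F_{q^2}$, and let $\mathcal C_q$ be the set of the $q^4$ words
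$$f(x)=ax^{q+1}+bx^q+b^qx+c,\qquad a,c\in\mathbb F_q,\quad b\in\mathbb F_{q^2}.$$
These words take values in $\mathbb F_q$. They are polynomials of degree at most $q+1$, so two of them agree in at most $q+1$ positions. This is the classical elliptic quadric code with one position removed.

The whole code is not $2q$-spread. Give coefficient $1$ to the $q$ words $f+c$, and coefficient $-1$ to the $q$ words $g+c$ of another such family. Then every profile is zero. The next lemma removes all obstructions of up to $q^{1.01}$ words.

Its proof describes an approximation of a vector by a small random sample. Arguments of this kind have been used to count low-weight codewords [10] and Fourier-sparse functions [8].

**Lemma 9.** *For every sufficiently large prime power $q$, the code $\mathcal C_q$ has a $q^{1.01}$-spread subset with at least $q^4/2$ words.*

*Proof.* Call $z\in\mathbb R^{\mathcal C_q}$ *bad* if $3\le wt(z)\le q^{1.01}$ and its profile is almost constant on a set $Y$ of more than $q^2/20$ positions. Put $s=\lceil q^{3/4}\rceil$. We will find a family $\mathcal F$ of subsets of $\mathcal C_q$ such that:

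* $|\mathcal F|\le q^{11s}$;
* every member of $\mathcal F$ has at least $q/1000$ words;
* the support of every bad vector contains a member of $\mathcal F$.

This suffices. Keep each word independently with probability $2/3$. With probability $1-o(1)$, at least $q^4/2$ words are kept. The probability that some member of $\mathcal F$ is kept entirely is at most $q^{11s}(2/3)^{q/1000}=o(1)$.

Fix a bad $z$ and its set $Y$.

*Step 1: removing exceptional symbols.* For $x\in Y$, let $E'_x$ be a set of two symbols outside which $z_x$ is constant. Call $f\in\mathcal C_q$ *heavy* if $f(x)\in E'_x$ for more than $3|Y|/4$ positions $x\in Y$.

There are at most two heavy words. Indeed, three of them would occupy at least $9|Y|/4-3(q+1)>2|Y|$ of the $2|Y|$ pairs $(x,a)$ with $a\in E'_x$.

Let $E_x$ consist of $E'_x$ and the values of the heavy words at $x$, so that $|E_x|\le4$. Every non-heavy word $f$ satisfies
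$$|\{x\in Y:f(x)\notin E_x\}|\ge|Y|/4-2(q+1)\ge|Y|/5.\tag{4}$$

Obtain $y$ from $z$ by setting the heavy coordinates to zero. Since $wt(z)\ge3$, we have $y\ne0$. Scale $y$ so that $\|y\|_\infty=1$. For $x\in Y$, the profile $y_x$ is constant outside $E_x$.

For $x\in Y$ and $f,g\in\mathcal C_q$, define
$$\kappa_x(f,g)=\begin{cases}\mathbf 1[f(x)=g(x)]-\dfrac1{q-|E_x|}&\text{if }f(x),g(x)\notin E_x,\\[2mm]0&\text{otherwise.}\end{cases}$$
Then
$$\sum_g\kappa_x(f,g)\,y_g=0\qquad\text{for all }f\in\mathcal C_q,\ x\in Y.\tag{5}$$
Indeed, if $f(x)\in E_x$ every term is zero. Otherwise the sum is $y_x(f(x))$ minus the average of $y_x$ outside $E_x$.

We also have $|\kappa_x(f,g)|\le\mathbf 1[f(x)=g(x)]+2/q$. The diagonal value $\kappa_x(f,f)$ is non-negative, and is at least $1/2$ when $f(x)\notin E_x$.

*Step 2: many coordinates are large.* Take $f$ with $|y_f|=1$ and sum (5) over $Y$. By (4), the coefficient of $y_f$ is at least $|Y|/10\ge q^2/200$. Every other coefficient has absolute value at most $(q+1)+2q\le4q$. Hence $\|y\|_1\ge q/800$.

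Coordinates of absolute value below $q^{-0.02}$ contribute at most $q^{0.99}$ to this norm. So the set
$$T=\{f:|y_f|\ge q^{-0.02}\}$$
has at least $q/1000$ words.

*Step 3: sampling positions.* Choose $x_1,\dots,x_s\in Y$ independently and uniformly. With probability $1-o(1)$, both of the following hold.

* Every non-heavy $f$ has $f(x_i)\notin E_{x_i}$ for at least $s/6$ indices $i$. By (4), this fails with probability at most $q^4e^{-\Omega(s)}$.
* Any two distinct words agree at $x_i$ for fewer than 40 indices $i$. This fails with probability at most $q^8\,(20s(q+1)/q^2)^{40}=O(q^{-2})$.

Fix such a sample and put $K=\sum_i\kappa_{x_i}$. Then $K(f,f)\ge s/12$ for non-heavy $f$, and $|K(f,g)|\le41$ for $f\ne g$.

Let $K^\circ$ be $K$ with its diagonal replaced by zeros, and let $\phi=K^\circ y/\|y\|_1$. By (5),
$$\phi_f=-K(f,f)\,y_f/\|y\|_1.$$
Since $\|y\|_1\le q^{1.01}$, it follows that
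$$\phi_f=0\ \text{ if }y_f=0,\qquad|\phi_f|\ge q^{-0.28}/12\ \text{ if }f\in T.\tag{6}$$

*Step 4: sampling words.* Choose $g_1,\dots,g_s$ independently, taking $g$ with probability $|y_g|/\|y\|_1$. Put
$$\psi_f=\frac1s\sum_{i=1}^s\operatorname{sign}(y_{g_i})\,K^\circ(f,g_i).$$
This is an average of $s$ independent variables in $[-41,41]$ with mean $\phi_f$. By Hoeffding's inequality,
$$\Pr\big[|\psi_f-\phi_f|\ge q^{-0.3}\big]\le e^{-\Omega(q^{0.15})}.$$
So some choice of the $g_i$ gives $|\psi_f-\phi_f|<q^{-0.3}$ for all $q^4$ words $f$. By (6), for large $q$ the set $S=\{f:|\psi_f|\ge q^{-0.3}\}$ satisfies
$$T\subseteq S\subseteq\operatorname{supp}(y)\subseteq\operatorname{supp}(z).$$

The set $S$ is determined by the $s$ tuples $(x_i,E_{x_i},g_i,\operatorname{sign}(y_{g_i}))$. Each tuple has at most $2q^6(q+1)^4\le q^{11}$ possible values. Let $\mathcal F$ be the family of all sets $S$ obtained from bad vectors in this way. It has the three required properties. □

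### 4.3 Matrices of Small Defect

We now combine the two lemmas.

*Proof of Theorem 2.* The lower bound is Lemma 7(a).

For the upper bounds, note that in the binary case $n=O(k\log k)$. So $n\le k^{4/3}/\log^{17}k$ holds in both cases. We will choose a prime power $q=(1+o(1))k^{1/3}$. Then $n+1\le q^4/2$, and Lemma 9 supplies a $q^{1.01}$-spread set $U\subseteq\mathcal C_q$ of $n+1$ words. We apply Lemma 8 with
$$D=\tfrac43,\qquad L=q^2,\qquad A=q+1,\qquad w_0=q^{1.01},\qquad\rho=k^{-1/3}/\log^2k.$$
The conditions $\rho w_0\to\infty$ and $w_0\log k=o(L)$ hold, and $\sqrt{\rho k\log k}=o(k^{1/3})$. It remains to choose $q$, $h$ and $F$.

If $k=8^s-4^s$, take $q=h=2^s$ and $r=J_F=0$. Then $hA-L=q$, so the defect is at most $(1+o(1))k^{1/3}$.

For general $k$, put $\lambda=1/\log^9k$. The number of primes up to $x$ that are $3$ modulo $4$ is $\frac12\operatorname{li}(x)+O(xe^{-c\sqrt{\ln x}})$ for some $c>0$ (see [9]). Hence there is such a prime $q$ with
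$$(1-2\lambda)k^{1/3}\le q\le(1-\lambda)k^{1/3}.$$
Take $h=q+1$ and $r=k-q^3$, so that $\lambda k\le r\le6\lambda k$. We have
$$n+1\le k^{4/3}/\log^{16}k\le r^{4/3}/\log^4r.$$
Lemma 11 in Appendix A therefore gives a matrix $F$ with $J_F=O(r^{1/3}\log^2r)=o(k^{1/3})$. Since $hA-L=2q+1$, the defect is at most $(2+o(1))k^{1/3}$. □

*Proof of Theorem 3.* Lemma 7(b) gives $\Delta_{\mathbb R}\ge\sqrt k/16$.

For the upper bound, let $q=h$ be a power of two in $[2\sqrt k,4\sqrt k)$. Choose $X\subseteq\mathbb F_q$ of size $L=\lfloor k/(q-1)\rfloor$. Let $U$ consist of the restrictions to $X$ of $n+1$ polynomials of degree at most $A=\lceil2D\rceil$. There are $q^{A+1}>k^D$ such polynomials, and two of them agree in at most $A$ positions.

Let $F$ be the all-ones matrix with $r=k-L(q-1)<q$ rows. Put $\rho=1/\log k$ and $w_0=\log^2k$.

Any $w\le w_0$ words take pairwise distinct values at all but $Aw_0^2=o(L)$ positions. At such a position, a vector of weight $w\ge3$ has a profile with at least three non-zero entries and at least three zero entries. That profile is not almost constant. So $U$ is $w_0$-spread, and Lemma 8 gives defect $O(\sqrt k)$. □

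## 5 Reconstructing with a Quarter of the Answers Incorrect

In this section we prove Theorem 1. For very small $\delta$ we need matrices of negative defect. We obtain them from Hadamard matrices with shuffled columns, without any flips.

**Lemma 10.** *For all sufficiently large $n$, there is a search matrix for $\mathrm{coin}_B(n)$ with $k=O(n)$ rows and distance greater than $k/2$.*

*Proof.* Put $\gamma=10^{-6}$ and $B=12\cdot10^6\cdot2^{1/\gamma}$. Let $H$ be a Hadamard matrix whose order $h$ is a power of two in $[Bn,2Bn)$. A *copy* is a uniformly random sequence $c_0,\dots,c_n$ of distinct columns of $H$.

Fix $v\in\{-1,0,1\}^n$ of weight $w\ge3$, and let $z$ be the balanced vector associated with it in (1). Say that the copy *fails* for $v$ if $S^*=\sum_jz_jc_j$ has more than $0.48h$ zeros. We claim that
$$\Pr[\text{the copy fails for }v]\le\left(\frac w{12n}\right)^{\gamma w}.\tag{7}$$

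Let $\theta=\pi/\sqrt{3w}$. Each $\varphi\in\{\theta,2\theta\}$ satisfies
$$\varphi\le4/\sqrt w\qquad\text{and}\qquad|\cos\varphi|^w\le e^{-\pi^2/6}.$$
For $\varphi\le\pi/2$, the second inequality follows from $\cos\varphi\le e^{-\varphi^2/2}$. Otherwise $\pi/2<\varphi\le2\pi/3$, and $|\cos\varphi|^w\le1/8$.

For $S\in\mathbb R^h$ and a column $c$ of $H$, write
$$\Phi_\varphi(S)=\frac1h\sum_te^{i\varphi S(t)},\qquad\Psi_\varphi(S,c)=\frac1h\sum_te^{i\varphi S(t)}c(t).$$
Then
$$\Phi_\varphi(S\pm c)=\cos\varphi\;\Phi_\varphi(S)\pm i\sin\varphi\;\Psi_\varphi(S,c).\tag{8}$$

Reveal $c_0$ and set $S=z_0c_0$. Then reveal the $w$ columns $c_j$ with $v_j\ne0$, one at a time. *Skip* $c_j$ if $|\Psi_\varphi(S,c_j)|>1/(400\sqrt w)$ for one of the two values of $\varphi$. Otherwise add $v_jc_j$ to $S$.

By Parseval's identity, $\sum_c|\Psi_\varphi(S,c)|^2=1$. So at each step at most $320000w$ columns would be skipped, while at least $h/2$ columns are still available. Each step is therefore a skip with conditional probability at most $10^6w/h$. The probability of at least $\gamma w$ skips is at most
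$$2^w(10^6w/h)^{\gamma w}\le(w/(12n))^{\gamma w}.$$

Suppose there are fewer than $\gamma w$ skips. By (8), the final $S$ satisfies
$$|\Phi_\varphi(S)|\le e^{-(1-\gamma)\pi^2/6}+w\cdot\frac4{\sqrt w}\cdot\frac1{400\sqrt w}\le0.21.$$
The skipped columns are orthogonal, so $h^{-1}\|S^*-S\|_2^2\le\gamma w$. Hence
$$|\Phi_\varphi(S^*)|\le0.21+\varphi\sqrt{\gamma w}\le0.22.$$
The fraction of zeros of $S^*$ is then at most
$$\frac1h\sum_t\frac{(1+2\cos(\theta S^*(t)))^2}9=\frac{3+4\operatorname{Re}\Phi_\theta(S^*)+2\operatorname{Re}\Phi_{2\theta}(S^*)}9\le0.48.$$
This proves (7).

Now stack $T=100/\gamma$ independent copies. There are at most $(6n/w)^w$ vectors $v$ of weight $w$. The probability that at least $T/50$ copies fail for some $v$ of weight at least 3 is at most
$$2^T\sum_{w=3}^n\left(\frac{6n}w\right)^w\left(\frac w{12n}\right)^{2w}=2^T\sum_{w=3}^n\left(\frac w{24n}\right)^w=o(1).$$
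Fix a stack for which this does not happen. For each such $v$, the fraction of zeros in the whole stack is at most $0.48+0.02\cdot0.52<1/2$.

Delete the $T$ all-ones rows. They contribute only zeros, because $z$ is balanced, so the fraction of zeros does not increase. Let $M$ be the resulting search matrix, which has $k=T(h-1)=O(n)$ rows. By (1), $wt(Mv)>k/2$ whenever $wt(v)\ge3$.

Finally, any two columns of the stack differ in $Th/2>k/2$ rows. This handles $v=\pm e_j$ and $v=e_j-e_l$, where the $e_j$ are the unit vectors. It also handles $v=\pm(e_j+e_l)$, because $M$ has non-negative entries. □

*Proof of Theorem 1.* Each answer takes at most $n+1$ values, so $Q(n,\delta)\ge n/\log(n+1)$.

Suppose that $k=Q(n,\delta)\le n/3$. A matrix that corrects $\lfloor(1/4-\delta)k\rfloor$ errors has defect less than $4\delta k+2$. By Lemma 7(a) its defect is $\Omega(k^{1/3})$. Hence $\delta>0$ and $k=\Omega(\delta^{-3/2})$. This proves the lower bound.

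For the upper bound, put $k=\lceil\max\{10n/\log n,\ \delta^{-3/2}\}\rceil$. If $k\le n/3$, Theorem 2 gives a matrix of defect at most $3k^{1/3}\le3\delta k$. Its distance exceeds $2(1/4-\delta)k$, as required. Otherwise $\delta^{-3/2}\ge n/4$. In that case Lemma 10 gives a matrix with $O(n)$ rows that corrects a quarter of its answers, rounded down. □

## Appendix A

Here we construct the additional rows that allow Theorem 2 to hold for every large $k$.

**Lemma 11.** *For all sufficiently large $r$ and all $N\le r^{4/3}/\log^4r$, there is an $r\times N$ sign matrix whose distinct columns have inner product at most $O(r^{1/3}\log^2r)$.*

*Proof.* Put $P=r^{1/3}/\log r$, so that $N\le P^4$. Let $p\equiv3\pmod4$ be a prime in $[P,2P]$. Take $N$ words of $\mathcal C_p$. Encode the $p$ symbols by distinct columns of a Hadamard matrix of order $p+1$ with its first row deleted. We call the result a *$p$-piece*. It has $p^3$ rows, and its distinct columns have inner product at most $(p+1)^2-p^2\le4P+1$. We will stack pieces to obtain almost exactly $r$ rows.

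Let $t$ be the number of such primes. For large $P$ we have $t-1\ge P/(2\log P)$. Let $\ell=\lfloor\log(t-1)\rfloor$.

For $0\le j\le\ell$, go through the sorted list of these primes in steps of $2^j$. There are at least $(t-1)/2^{j+1}$ steps, and their total length is at most $P$. So there are primes $p_j<p'_j$ in the list with $2^j\le p'_j-p_j\le4\cdot2^j\log P$. The differences $G_j=(p'_j)^3-p_j^3$ satisfy
$$3P^22^j\le G_j\le48P^22^j\log P.$$
In particular, $G_{j+1}/G_j\le32\log P$ and $8P^3/G_\ell\le32\log P$.

Begin with $\lceil32\log P\rceil$ $p_j$-pieces for each $j$. Together they have $O(P^3\log^2P)$ rows, which is less than $r$. Add further pieces until fewer than $8P^3$ rows are missing.

Then, for $j=\ell,\ell-1,\dots,0$, replace $p_j$-pieces by $p'_j$-pieces as long as at least $G_j$ rows are missing. By the ratio bounds above, each $j$ needs at most $32\log P$ replacements, so enough pieces are available. At the end, fewer than $G_0\le48P^2\log P$ rows are missing.

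Fill these rows with independent uniform signs. By Hoeffding's inequality and a union bound, some choice adds only $O(P\log P)$ to every inner product. There are at most $r/P^3=\log^3r$ pieces. Hence all inner products of distinct columns are at most $O(P\log^3r)=O(r^{1/3}\log^2r)$. □
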